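# Connectivity-Preserving Pattern Formation in Range-Only Swarms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which patterns can be built by $n\ge3$ anonymous, oblivious agents that sense only the distances to neighbors closer than a visibility radius $V$. The agents move synchronously, measure exactly, may randomize, and have fixed private frames of unknown orientation. A pattern is *formable* if, for every tolerance, some rule almost surely brings every connected start to rest within that tolerance of the pattern, without ever disconnecting the swarm. We prove that every pattern of diameter at most $V$ is formable. So is every pattern, of any extent, whose points are linked by hops of length at most $V/5$. A generic connected pattern is formable if and only if no other connected $n$-agent shape can be assembled from its local range lists. For odd $n$, this holds exactly when its visibility graph and edge lengths determine it. Parity matters: a strip of equilateral triangles of side $0.9V$ is formable if and only if $n$ is odd. Our construction also disperses a connected swarm until all pairwise distances exceed $V-\eta$, for any $\eta>0$. Expected completion times are finite, but we obtain no bound polynomial in $n$.

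## I. Introduction

An oblivious agent that measures only ranges does not know where its neighbors are, and it cannot find out by comparing two measurements. Barel [1] showed that such an agent keeps all its edges if it moves at most half of its smallest visibility margin, and studied the dispersion produced by random moves of that length. That rule retains every redundant edge, and an edge that reaches the visibility boundary immobilizes its endpoints. It offers no control over the final shape.

We ask which shapes such a swarm can be made to build, from every connected start and with no risk of disconnection. One obstruction is immediate. An agent decides to stop from its own list of ranges, so the swarm also stops in any wrong configuration that presents the same lists as the target. For generic targets, we prove that this is the only obstruction.

We assume that each agent executes its moves in a private frame that does not change over time. The frames need not agree in orientation or handedness. The rule may depend on $n$, the target, and the tolerance. For $n\ge3$ we prove the following.

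- Every open condition on local range lists can be enforced, provided that one connected configuration satisfies it and meets a mild graph condition. The swarm stays connected in every execution and comes to rest in finite expected time (Theorem 3).
- The minimum pairwise distance can be brought arbitrarily close to $V$, which is optimal for a connected swarm (Corollary 1).
- Every pattern of diameter at most $V$, and every pattern linked by hops of length at most $V/5$, can be formed at its true scale to any tolerance (Theorem 4).
- A generic connected pattern is formable exactly when its range lists identify it. For odd $n$, this is the unique localizability condition for unit disk sensor networks (Theorem 4).

The argument has three parts. A deterministic certificate permits some edges to be released. A stochastic mechanism pulls the swarm away from the visibility boundary, although no agent has a bearing, a clock, or a stored measurement. A reachability argument then shows that the swarm finds the target. The second part is the technical core. All results are analytical, and they concern solvability rather than speed.

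## II. Related Work

Pattern formation by oblivious robots is usually studied with relative positions. Suzuki and Yamashita treat unlimited visibility [2], and Ando et al. obtain point convergence under limited visibility [3]. Yamauchi and Yamashita form shrunken patterns with limited visibility and memory [4]. Hahn et al. form large connected patterns without memory in $O(n)$ rounds, subject to a symmetry condition, when all robots initially see one another [5]. Their traveling cluster drops robots along the pattern, and our reachability proof borrows this idea; see also [6]. Coppola et al. let grid robots make safe random moves until their local states are acceptable [7]. We use the same search principle. Zhao et al. obtain almost-global formation on any connected graph from relative displacements and communication [8]. All of these works sense directions.

With distances alone, Cao et al. use stored measurements and a common schedule [9]. Suttner and Sun remove both and prove local asymptotic stability of infinitesimally rigid formations [10]. This is the closest positive result known to us. It assumes a fixed graph, assigned edge lengths, and time-periodic inputs with frequencies preassigned to the agents. Like their inputs, our probes oscillate with the logarithm of a local potential, and distinct frequencies decouple the agents. Here there is no clock, and the frequencies must be derived from anonymous ranges. Obtaining drift from position-dependent random steps is also the principle of Brownian ratchets [11].

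Our barrier potential is of the kind used by Ji and Egerstedt [12]. Manor et al. release edges using local geometry [13], and [1] asks for a release mechanism based on ranges. Unique localizability is developed in [14], its unit disk form in [15], and trilateration in graph powers in [16]. The obstruction from identical local views goes back to Angluin [17]. The value of frames that persist over time is studied in [18].

## III. Model and Motion Rule

Normalize $V=1$ and identify the plane with $\mathbb C$, with imaginary unit $\mathbf i$ and real inner product $\langle\cdot,\cdot\rangle$. For a configuration $p=(p_1,\dots,p_n)$, let $d_{ij}=|p_i-p_j|$. The visibility graph $G(p)$ has edge set $E=\{ij:d_{ij}<1\}$ and neighborhoods $N_i$. Unlike [1], we disregard ranges exactly equal to $V$. We call $p$ *connected* if $G(p)$ is connected, and *regular* if no $d_{ij}$ equals $1$.

The *view* of agent $i$ is the sorted list of the ranges $d_{ij}$, $j\in N_i$. Two views are close if they have equal length and close entries. A *rule* measurably assigns a probability law on the plane to each view. In every round, each agent $i$ independently draws $Z_i$ from the law of its view and moves by $O_iZ_i$. The frame $O_i$ is an arbitrary fixed orthogonal map.

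A rule is *safe* if it preserves connectivity from every connected configuration, for all frames. A *rest view* is a view whose law is the point mass at zero. A configuration is *absorbing* if all its views are rest views.

Let $\operatorname{dist}(p,q)$ be the minimum of $\max_i|p_i-q_i|$ over relabelings and isometries, including reflections. We call $p$ a *copy* of $q$ if this distance is zero.

**Definition 1.** A pattern $q\in\mathbb C^n$ is *formable* if for every $\eta>0$ there is a safe rule that, for all frames and every connected start, almost surely reaches an absorbing configuration $p$ with $\operatorname{dist}(p,q)<\eta$.

**Proposition 1 (Two obstructions).** *No connected pattern is formable when $n=2$. For any $n\ge 2$, no connected pattern is formable by rules whose moves have mean zero.*

*Proof.* For $n=2$, take $O_1=O_2$, so that the two moves are independent and identically distributed. In both cases, $p_n(t)-p_1(t)$ is a martingale, bounded by safety. Hence the expected final value of $|p_n-p_1|$ is at least its initial value. The initial value can be arbitrarily close to $n-1$, whereas a connected pattern has diameter less than $n-1$. ∎

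In particular, formation fails if the frames are redrawn uniformly in every round.

### A. The Rule

Let $m_i=1-\max_{j\in N_i}d_{ij}$ be the margin of agent $i$. For $ij\in E$, define

$$
w_{ij}=\frac{2}{1-d_{ij}^2},\qquad f_i=\sum_{j\in N_i}w_{ij},\qquad S=\sum_{ij\in E}w_{ij}. \tag{1}
$$

Agent $i$ can compute $f_i$. Since $1\le(1-d_{ij})w_{ij}\le2$, we have $m_i\ge1/f_i\ge1/S$.

The rule has parameters $\ell<1/10$, $F\ge2$, $\rho<1$, $\kappa\le1/6$ and $\Lambda\ge4$, all positive. It also has a set $W$ of views, on which $f_i\le F$. Put $K=\lceil\kappa^{-4}\rceil$ and $\varepsilon=\Lambda^{-2}$, and require $\varepsilon\le\ell$.

An agent is a *passenger* if its smallest range is below $\ell$, its second smallest lies in $(2\ell,3\ell)$, and all others lie in $(4\ell,1-6\ell)$. The exploration radius is

$$
R_i=\begin{cases}1-4\ell&\text{if $i$ is a passenger},\\ \min\{\ell,m_i/2\}&\text{otherwise}.\end{cases} \tag{2}
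$$

In each round, agent $i$ draws $\xi$ uniformly from the open unit disk. With probability $\rho$ it **explores**: it stays if its view is in $W$, and moves by $R_i\xi$ otherwise.

With probability $1-\rho$ it **restores**. Let $\alpha_i=\min\{1,\max\{0,\log(f_i/F)\}\}$. A restoring agent *shakes* with probability $\alpha_i/2$, *probes* with probability $\alpha_i\kappa$, and otherwise stays. The two moves are

$$
Z^{\rm shake}=\frac{\varepsilon\xi}{f_i},\qquad
Z^{\rm probe}=\frac{\varepsilon}{f_i}\Big(\frac{a\,e^{\mathbf i\nu\psi_i}}{\Lambda\nu}+\varepsilon\xi\Big),\qquad
\psi_i=\frac{\Lambda}{\varepsilon}\log f_i. \tag{3}
$$

The amplitude $a$ is uniform on $\{1,2\mathbf i\}$. To select the frequency $\nu$, the agent draws $U,U'$ independently and uniformly from $[0,1)$ and sets the grid width

$$
h=\frac{\varepsilon}{K}\,2^{-\lfloor\log_2f_i+U'\rfloor}. \tag{4}
$$

It gives each range the *label* $\lfloor d_{ij}/h+U\rfloor\bmod K$. The multiset of labels is its *tag*, and $\nu$ is read from a fixed table indexed by the finitely many tags. The table entries are distinct numbers in $[1,2]$, chosen so that the ratio of two different entries determines the ordered pair. Algebraically independent entries suffice.

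Both moves in (3) are shorter than $\varepsilon/f_i$. Thus every move of agent $i$ is shorter than $R_i$. The rest views are exactly those in $W$.

### B. Information Use and Design Rationale

Exploration searches for the target, and restoration keeps the search from freezing at the visibility boundary. The direction of a probe turns rapidly as $f_i$ changes. One probe shifts the phase $\psi_i$ by an amount that depends on the unknown gradient of $f_i$. A second probe at the same frequency converts this shift into a mean displacement that lowers $f_i$. Nothing is stored between the probes, because the phase is part of the measured ranges.

Shakes erase old phases. Tags make it unlikely that neighbors probe at the same frequency, which could cancel the effect. This is where a third agent is needed.

## IV. Safety Guarantees

**Theorem 1 (Connectivity preservation).** *If $p$ is connected and every agent $i$ moves by less than $R_i$, in any direction, then the new configuration is connected.*

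*Proof.* Call the second nearest neighbor of a passenger its *anchor*. By the triangle inequality, the anchor is farther than $\ell$ from every other agent, so it is not a passenger.

Map each passenger to its anchor and every other agent to itself. An edge incident to a passenger is shorter than $1-6\ell$, and the map displaces each endpoint by less than $3\ell$. Hence adjacent agents have equal or adjacent images, and the non-passengers induce a connected graph.

The edges of that graph survive by the half-margin argument of [1]: the new length is less than $d_{ij}+m_i/2+m_j/2\le1$. Each passenger ends at distance less than $3\ell+(1-4\ell)+\ell=1$ from its anchor. ∎

A passenger may therefore give up all its edges but one.

We repeatedly use the following *density bound*. If a point is uniform in a disk of radius $R$, its distance to a fixed point ranges over an interval of length at most $2R$ and has density at most $2/R$. Indeed, a circle meets the disk in an arc of length at most $2\pi R$. Given all other draws, every moving agent is uniform in a disk of radius at least $\varepsilon^2/S$.

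**Lemma 1 (Growth of the potential).** *Conditional on the history and on the actions selected in round $t$,*

$$
\Pr\big(S(t+1)>yS(t)\big)\le\frac{4n^4}{\varepsilon^2y}\qquad(y>0). \tag{5}
$$

*Proof.* We may assume $y>n^2$. The event requires a pair with new weight above $yS(t)/n^2$. This pair has a moving endpoint, and its new distance lies within $2n^2/(yS(t))$ below $1$. Apply the density bound and sum over pairs. ∎

## V. Stochastic Recovery from the Visibility Boundary

Consider first the *auxiliary chain*, in which all agents always restore and use only the edges of the initial graph. These edges are never lost. Let $\tilde S$ be the sum (1) over them.

**Lemma 2 (Restoring drift).** *Given $n\ge3$, $\ell$ and $F$, there are $\kappa$, $\Lambda$, $S_0$, an integer $L$, and $\delta>0$ with the following property. For all frames and every connected start with $S(0)\ge S_0$,*

$$
\Big|\log\frac{\tilde S(L)}{S(0)}\Big|\le1,\qquad \mathbb E\log\frac{\tilde S(L)}{S(0)}\le-\delta. \tag{6}
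$$

Appendix A gives the proof. We now account for new edges and for exploration.

**Theorem 2 (Return from the boundary).** *With the parameters of Lemma 2, there are $\rho>0$ and $C$, independent of $W$ and of the frames, such that from every connected start the swarm reaches $\{S\le S_0\}$ in expected time at most $C(1+\log S(0))$.*

*Proof.* Suppose $S(0)>S_0$. Couple the swarm with the auxiliary chain so that they agree until some agent explores or a new edge appears. Let $X=(\log S(L)-\log\tilde S(L))^+$. By (5) and (6), $\mathbb EX^2\le A$ for a constant $A$ independent of $\rho$, $W$, the frames and the start. Put $B=4A/\delta$ and

$$
\Phi=\log S+B\Big(\tbinom n2-|E|\Big)\ge0.
$$

Let $J$ be the event that some agent explores in the first $L$ rounds. Outside $J$ no edge is lost, so either $X=0$ or $|E|$ increases. In all cases,

$$
\Phi(L)-\Phi(0)\le\log\frac{\tilde S(L)}{S(0)}+(X-B)^++Bn^2\mathbf 1_J .
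$$

Here $\mathbb E(X-B)^+\le A/B=\delta/4$ and $\Pr(J)\le nL\rho$. For small $\rho$, the expected change of $\Phi$ is at most $-\delta/2$. Summing this drift over blocks of $L$ rounds, stopped when a block ends in $\{S\le S_0\}$, bounds the expected time by $2L\Phi(0)/\delta$. ∎

## VI. Reaching a Prescribed Set of Views

**Definition 2.** A *fork* of a connected graph is a pair of vertices that have a common neighbor and whose deletion leaves the graph connected.

Appendix B shows that every 2-connected graph has a fork, except for cycles of length at least four.

Let $q$ be connected and regular, with distinct points and with a fork in $G(q)$. Choose $\ell$ so that every pairwise distance of $q$ differs from both $0$ and $1$ by more than $100\ell$. Let $\mathcal N$ consist of the translates of configurations with $|p_v-q_v|<\ell/2$ for all $v$. In the *free chain*, $W$ is empty and all agents always explore. Its law does not depend on the frames.

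**Lemma 3 (Reachability).** *For every $S_1$ there are $M$ and $c>0$ such that the free chain enters $\mathcal N$ within $M$ rounds with probability at least $c$, from every connected start with $S\le S_1$.*

*Proof.* Call a finite sequence of connected regular configurations *admissible* if each agent's steps are shorter than its current radius (2). We first join any connected regular $p$ to a translate of $q$ by such a sequence.

*Contraction.* Follow $\lambda p$ as $\lambda$ decreases from $1$. Only finitely many values of $\lambda$ are irregular. From a regular value down to the next irregular one, the graph is constant and the margins increase, so the radii are bounded below. Finitely many admissible steps therefore lead just past that irregular value. Repeating this makes the diameter smaller than $\ell$.

*Transfers.* Call the disk of radius $10\ell$ about $q_v$ the site $v$. While all agents are in sites, the configuration is regular and all radii are at least $\ell$. Agents can thus be rearranged freely within their sites.

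Suppose site $v$ holds at least three agents. Put any two at $q_v$, a third at distance $5\ell/2$ from $q_v$, and the rest at distance $5\ell$. The first two are passengers. Either or both can move in one step to any sites adjacent to $v$ in $G(q)$.

*Deployment.* Let $\{a,b\}$ be a fork with common neighbor $k$. Take a walk in $G(q)-a-b$ that visits all its vertices and ends at $k$. After contraction, and up to translation, all agents occupy the first site of the walk.

They follow the walk as a convoy, leaving agent $v$ behind at the first visit to site $v$. The convoy always contains agents $a$ and $b$. It crosses each edge one agent at a time until two members remain, and these two cross together, with the resident as anchor. At the end, $a$ and $b$ move together from site $k$ to their own sites. Rearranging within sites gives $q$.

*Uniformity.* The radii (2) are lower semicontinuous at regular configurations, and each step has density at least $1/\pi$ on its disk. Hence, from a whole neighborhood of $p$, the chain stays near the admissible sequence with probability bounded below.

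By the density bound, there is $\delta_1>0$, independent of the start in $\{S\le S_1\}$, such that after one round all distances differ from $1$ by at least $\delta_1$ with probability at least $1/2$. Such connected configurations form a compact set modulo translation. A finite cover of this set gives $M$ and $c$. ∎

**Theorem 3 (Absorption in a prescribed set of views).** *Let $n\ge3$, and let $\mathcal W$ be an open set of views. Suppose some connected configuration $q$ has all its views in $\mathcal W$, and $G(q)$ has a fork. Then there is a safe rule whose rest views lie in $\mathcal W$ and whose absorption time $\tau$ satisfies*

$$
\mathbb E\tau\le C\Big(1+\log\frac1{\min_i m_i(0)}\Big) \tag{7}
$$

*for all frames and every connected start. The constant $C$ depends only on $q$ and $\mathcal W$.*

*Proof.* A slight dilation and perturbation make $q$ regular with distinct points, keeping its graph and keeping its views in $\mathcal W$. Choose $\ell$ as above and $F=2\max_vf_v(q)$. Take $\kappa,\Lambda,\rho,S_0$ from Theorem 2.

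Let $W=W_r(q)$ be the set of views within $r$, entrywise, of a view of $q$. For small $r<\ell$, we have $W\subseteq\mathcal W$ and $f_i\le F$ on $W$. We choose $r$ last, so that agents that rest prematurely do not obstruct the search.

Start from a non-absorbing configuration with $S\le S_0$, and suppose for now that all agents explore in every round. Call an agent *awake* if its view is outside $W$. Call a round *bad* if some moving agent ends with a range within $r$ of an edge length of $q$. After a round that is not bad, every agent that moved is awake, and so are all its neighbors. By connectivity, in the absence of bad rounds all agents are awake after $n$ rounds and remain so.

By the density bound, round $t$ is bad with conditional probability at most $4n^4rS(t)/\varepsilon^2$. By Lemma 1, $S$ is bounded in probability over any fixed horizon, uniformly in $r$. Hence the probability of a bad round within a fixed horizon tends to zero with $r$, uniformly over starts with bounded $S$.

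Choose $S_1$, independent of $r$, with $\Pr(S(n)>S_1)\le1/4$, and take $M,c$ from Lemma 3. For small $r$, with probability at least $1/2$, all agents are awake at time $n$ and $S(n)\le S_1$. The swarm then agrees with the free chain until the next bad round. For small $r$, it therefore enters $\mathcal N$ within $M$ further rounds, with all agents awake, with probability at least $c/2$.

In $\mathcal N$ all radii equal $\ell$. With probability $(r/2\ell)^{2n}$, the next round puts each agent within $r/2$ of its target point, and that configuration is absorbing.

Now fix $r$. In the actual process, all agents explore for $n+M+1$ rounds with probability $\rho^{n(n+M+1)}$. Thus a trial of this length, started in $\{S\le S_0\}$, ends in absorption with probability bounded below. By Lemma 1 and Theorem 2, a trial and the subsequent return to $\{S\le S_0\}$ have bounded conditional expected duration. Adding the time to the first trial, and using $S(0)\le n^2/\min_im_i(0)$, gives (7). Safety is Theorem 1. ∎

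For $1/\sqrt2<s<1$, the *strip of side $s$* has points $q_k=ks/2+\mathbf i(k\bmod2)\sqrt3s/2$, $1\le k\le n$. It is regular, and $k,l$ are adjacent exactly when $1\le|k-l|\le2$. The pair $\{1,2\}$ is a fork.

**Corollary 1 (Optimal separation).** *For $n\ge3$ and $\eta>0$, some safe rule brings every connected start to rest, in finite expected time, with all pairwise distances greater than $1-\eta$.*

*Proof.* Let $\mathcal W$ consist of the views whose entries all exceed $1-\eta$. Apply Theorem 3 to a strip with $s>1-\eta$. ∎

## VII. Characterization of Formable Patterns

**Definition 3.** A connected pattern $q$ is *localizable* if every configuration with the same visibility graph and edge lengths is a copy of $q$. It is *recognizable* if every connected $n$-agent configuration whose views all occur in $q$ is a copy of $q$. It is *generic* if its coordinates are algebraically independent over $\mathbb Q$.

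Recognizable patterns are localizable. Generic patterns are regular, and almost every pattern is generic.

**Lemma 4.** *If $n\ge3$ and $q$ is regular and localizable, then $G(q)$ has a fork.*

The proof is in Appendix B.

**Theorem 4 (Formable patterns).** *Let $n\ge3$.*

1. *A generic connected pattern is formable if and only if it is recognizable.*
2. *For odd $n$, a generic connected pattern is formable if and only if it is localizable.*
3. *Every pattern of diameter at most $1$ is formable. So is every pattern whose pairs at distance at most $1/5$ form a connected graph.*

*In parts 1 and 2, sufficiency holds for all regular connected patterns.*

*Proof of part 1.* Let $q$ be regular and recognizable, and let $\eta>0$. We claim that, for small $r$, every connected configuration with all views in $W_r(q)$ is within $\eta$ of $q$.

Otherwise, take counterexamples with $r\to0$. After translation, a subsequence has a constant graph and converges. Its edge lengths tend to edge lengths of $q$, and its nonadjacent pairs stay at distance at least $1$. The limit therefore has the same graph and only views of $q$. It is not a copy of $q$, which is a contradiction. Lemma 4 and Theorem 3 now show that $q$ is formable.

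Conversely, let $q$ be generic and not recognizable. For rational $\eta>0$, let $\mathcal B$ be the set of connected $q'$ for which some connected $p'$ has only views of $q'$ and satisfies $\operatorname{dist}(p',q')>3\eta$. For small $\eta$ we have $q\in\mathcal B$.

By Tarski–Seidenberg quantifier elimination [19], $\mathcal B$ is determined by the signs of finitely many nonzero rational polynomials. None vanishes at $q$, so $q$ is interior to $\mathcal B$. Since $\mathcal B$ is invariant under isometries and relabelings, it contains all configurations within some $\eta'\le\eta$ of $q$.

A rule that forms $q$ with tolerance $\eta'$ has an absorbing configuration $q'\in\mathcal B$. The corresponding $p'$ is also absorbing, and $\operatorname{dist}(p',q)>2\eta$. The rule fails when started at $p'$.

*Proof of part 2.* Necessity follows from part 1. Let $q$ be regular and localizable. Choose a nearby $q'$ with the same graph and distinct edge lengths, and let $r$ be less than half the smallest gap between these lengths.

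Suppose all views of $p$ lie in $W_r(q')$. Give each agent a *type* $v$ whose view it matches. Give each edge the *color* $vw$ of the edge of $q'$ whose length it matches. The edges of color $vw$ form a perfect matching of the agents of types $v$ and $w$.

If $n_v$ agents have type $v$, then $n_v+n_w$ is even for every edge $vw$. All $n_v$ thus have the same parity. Their sum $n$ is odd, so all are odd, and hence all equal $1$. After relabeling, $p$ has the graph of $q$ and nearly its edge lengths. The compactness argument of part 1, with $q'\to q$ and $r\to0$, shows that all such $p$ are eventually within $\eta$ of $q$. Apply Lemma 4 and Theorem 3.

*Proof of part 3.* A limit of formable patterns is formable. We may therefore take $q$ generic and the inequalities strict, and prove that $q$ is recognizable. Call an edge *short* if its length is below $1$ in the first case, or below $1/5$ in the second.

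The pattern is localizable. In the first case its graph is complete. In the second, order the vertices so that every initial segment is connected by short edges. The first three are mutually adjacent. Each later vertex is within $3/5$ of three earlier ones, which are not collinear, so trilateration determines it.

Let $p$ be connected with only views of $q$, and assign types and colors as above. It suffices to show that every type occurs. For $n=3$ this follows from parity. For $n\ge4$, it follows if every edge with a short color $vw$ joins the two different types $v$ and $w$.

Suppose instead that such an edge joins agents $i,j$ of the same type $v$. Every common neighbor also has type $v$, since one of another type $z$ would have two edges of color $vz$. Moreover, $i$ and $j$ belong to four mutually adjacent agents. In the first case this holds because $G(p)$ is complete. In the second, $i$ has two further neighbors at distances below $2/5$ and $3/5$, and the triangle inequality applies.

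The six distances among these four agents are all ranges of $v$, so their distinct squares are algebraically independent. The Cayley–Menger determinant of four coplanar points vanishes. It must therefore vanish identically when these squares are replaced by indeterminates. Setting all indeterminates to $1$ gives a regular tetrahedron of volume zero, a contradiction. ∎

**Corollary 2 (Parity).** *A strip of side $s\in(1/\sqrt2,1)$ with $n\ge3$ points is formable if and only if $n$ is odd.*

*Proof.* Given points $1,\dots,k$ with $k\ge3$, the edge lengths leave two positions for point $k+1$. One coincides with its non-neighbor $k-2$ and is excluded. The strip is thus localizable, and formable for odd $n$.

For even $n$, an absorbing configuration near the strip has an end agent whose view $(d,d')$ is close to $(s,s)$. In the equiangular $n$-gon with alternating sides $d,d'$, all diagonals exceed $1$, so every agent has this view. The polygon is absorbing. It is close to the regular $n$-gon, which is not a copy of the strip. ∎

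## VIII. Discussion and Limitations

The constant in (7) comes from a random search and a compactness argument. We do not claim that the rule is practical, and formation in time polynomial in $n$ remains open. Patterns are formed to a prescribed tolerance and up to reflection.

The impossibility statements in Theorem 4 and Corollary 2 use both requirements of Definition 1: the swarm must come to rest, and it must succeed from every connected start. Restricted starts or perpetual motion may allow more patterns. The fork hypothesis costs nothing in Theorem 4, but we do not know whether it can be removed from Theorem 3.

Restoration reads ranges at a precision proportional to the current margin, so a fixed level of sensor noise would require a different analysis. Asynchrony and collisions are not treated.

## IX. Conclusion

With fixed private frames and randomization, three or more anonymous oblivious agents can use ranges alone to release edges, recover from the visibility boundary, and build prescribed shapes to any tolerance while staying connected. Among generic connected patterns, they can build exactly those that their local measurements identify.

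## Appendix A: Full Derivation of the Restoring Drift

We work in the auxiliary chain and omit tildes. Weights and potentials without a time argument are evaluated at time $0$. Since the law of $\xi$ is invariant under $O_i$, we write all the draws $\xi$ in global coordinates.

We fix $\kappa$ and then let $\Lambda\to\infty$. Positive constants $C,c$ depend only on $n$. The terms $O_\kappa(\cdot)$ and $o(\cdot)$ may depend on $n$ and $\kappa$, but are uniform in the configuration and frames. Set

$$
T=\lceil\log_2\kappa^{-2}\rceil,\qquad L=\lceil T\kappa^{-2}\rceil,\qquad S_0=\max\{2n^2,3F\kappa^{-2}\}.
$$

### Linearization

Write the displacement of agent $k$ in round $t$ as $\varepsilon z_k(t)/f_k(t)$, where $|z_k(t)|\le1$. An edge vector $D$ of weight $w$ changes by some $\Delta$ with $|\Delta|\le2\varepsilon/w$. Its new weight $w'$ satisfies

$$
w/w'=1-w\langle D,\Delta\rangle-w|\Delta|^2/2 .
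$$

Over $L$ rounds, weights therefore change by factors $1+O_\kappa(\varepsilon)$, and positions change by $O_\kappa(\varepsilon)$. This proves the first part of (6). With $g_{ik}=\nabla_kf_i/(f_if_k)$ at time $0$, the same identity gives

$$
\psi_i(t+1)-\psi_i(t)=\Lambda\sum_k\langle g_{ik},z_k(t)\rangle+O_\kappa(\Lambda\varepsilon), \tag{A.1}
$$

$$
\log\frac{S(t+1)}{S(t)}=\varepsilon\sum_i\frac{f_i}{S}\langle g_{ii},z_i(t)\rangle+O_\kappa(\varepsilon^2). \tag{A.2}
$$

Since $\nabla_iw_{ij}=w_{ij}^2(p_i-p_j)$, we have $|g_{ik}|\le\min\{1,f_k/f_i\}$. Also $g_{ik}=0$ unless $k\in N_i\cup\{i\}$.

Put $\gamma_i=f_i|g_{ii}|/S=|\nabla_iS|/(f_iS)$. The heaviest edge has weight at least $2S/n^2\ge4$, and hence squared length at least $1/2$. Therefore

$$
\sum_i\langle\nabla_iS,p_i-p_1\rangle=\sum_{ij\in E}w_{ij}^2d_{ij}^2\ge\frac{2S^2}{n^4}.
$$

As $|p_i-p_1|\le n$ and $f_i\le S$, some agent has $\gamma_i\ge n^{-6}$.

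### Reduction to one agent

Replace each $\alpha_k$ by its initial value. This changes the law of the first $L$ rounds by $O_\kappa(\varepsilon)$ in total variation, and so changes $\mathbb E\log(S(L)/S)$ by $O_\kappa(\varepsilon^2)$. The actions (stay, shake, probe) are now independent across agents and rounds.

Let $a,\nu$ be drawn as for a probe of agent $i$ in round $t$, and set

$$
Y=\nu^{-1}\big\langle g_{ii},O_i(ae^{\mathbf i\nu\psi_i(t)})\big\rangle,\qquad x=|g_{ii}| .
$$

Then $|Y|\le2x$ and $\mathbb E\langle g_{ii},z_i(t)\rangle=\alpha_i\kappa\Lambda^{-1}\mathbb EY$. We will prove

$$
\mathbb EY\le-c\kappa x^4+C\kappa^2+o(1)\qquad\text{if }\gamma_i\ge\kappa^2,\ T\le t<L. \tag{A.3}
$$

For agents with $\gamma_i<\kappa^2$, use $(f_i/S)|Y|\le2\kappa^2$. Since $(f_i/S)x^4\ge\gamma_i^4$, summing (A.2) gives, for $\kappa^2\le n^{-6}$,

$$
\mathbb E\log\frac{S(L)}S\le\frac{\varepsilon\kappa}{\Lambda}\Big[2nT+(L-T)\big(-c\kappa+C\kappa^2+o(1)\big)\Big]+O_\kappa(\varepsilon^2).
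$$

We have $T\le\kappa^2L$ and $\varepsilon^2=o(\varepsilon/\Lambda)$. The right side is thus negative for small $\kappa$ and then large $\Lambda$, which proves Lemma 2.

It remains to prove (A.3). Its hypothesis gives $x\ge\kappa^2$, $f_k\le\kappa^{-2}f_i$ for all $k$, and $\alpha_i=1$.

### Averaging over the last shake

The *schedule* lists all actions before round $t$. Let $\sigma$ be the last of these rounds in which $i$ shakes. With probability at least $1-\kappa^2$, it exists and $t-\sigma\le T$. The probability that rounds $\sigma+1,\dots,t-1$ contain two or more probes is at most $\sum_{k\ge1}2^{-k}(2nk\kappa)^2\le C\kappa^2$.

Discard these exceptional schedules and condition on one of the others. If it has a probe in those rounds, denote its agent, round, amplitude and frequency by $j$, $s$, $a'$ and $\mu$.

From now on, $\xi$ denotes the draw of agent $i$ in round $\sigma$, and $u=\langle\xi,g_{ii}/x\rangle$. Fix $p(\sigma)$, the other agents' moves in round $\sigma$, all later disk draws and amplitudes, and the component of $\xi$ orthogonal to $g_{ii}$. Only $u$, $\mu$ and $\nu$ remain random. Let $Q_{\mu\nu}(u)$ be the probability of the frequency pair given $u$, omitting $\mu$ if there is no probe.

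We claim that $Q_{\mu\nu}$ is $O_\kappa(1)$-Lipschitz. The configurations in which all initial edges are shorter than $1$ form a convex set. On it, $1/f_k$ is 2-Lipschitz in the norm $\max_l|p_l|$. For fixed draws and frequency, a shake is therefore $2\varepsilon$-Lipschitz. A probe is 6-Lipschitz, as one sees by differentiating (3) with respect to $1/f_k$.

Thus, for fixed $\mu$, positions up to time $t$ are $O_\kappa(\varepsilon/f_i)$-Lipschitz in $u$. Now couple the tags of two views of agent $k$ by using the same $U,U'$. They differ with probability at most

$$
|\Delta\log_2f_k|+CK\frac{f_k}{\varepsilon}\sum_{l\in N_k}|\Delta d_{kl}|, \tag{A.4}
$$

where $\Delta$ denotes the difference between the views. The claim follows from $f_k\le\kappa^{-2}f_i$. Integration by parts along the chord traced by $u$ now gives

$$
\Big|\int Q_{\mu\nu}(u)e^{\mathbf i\omega u}\,du\Big|=O_\kappa(1/|\omega|). \tag{A.5}
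$$

Suppose there is no probe, or that $|g_{ij}|<\kappa^2$. By (A.1), $\psi_i(t)$ differs from $b+\Lambda xu$ by at most $2\kappa^2+o(1)$, where $b$ does not depend on $u,\mu,\nu$. By (A.5), the mean of $Y$ given the schedule is at most $C\kappa^2+o(1)$.

Otherwise $j\in N_i\cup\{i\}$ and $f_j\ge\kappa^2f_i$. With $y=\langle g_{ji},g_{ii}/x\rangle$, equation (A.1) gives

$$
\begin{aligned}
\psi_j(s)&=b'+\Lambda yu+o(1),\\
\psi_i(t)&=b+\Lambda xu+\mu^{-1}\big\langle g_{ij},O_j(a'e^{\mathbf i\mu\psi_j(s)})\big\rangle+o(1),
\end{aligned}
$$

where $b,b'$ do not depend on $u,\mu,\nu$. The Jacobi–Anger expansion $e^{\mathbf iz\cos\theta}=\sum_{m\in\mathbb Z}\mathbf i^mJ_m(z)e^{\mathbf im\theta}$, with Bessel functions $J_m$, yields

$$
e^{\mathbf i\nu\psi_i(t)}=\sum_m\beta_m\,e^{\mathbf i(\nu b+m\mu b')}\,e^{\mathbf i\Lambda(\nu x+m\mu y)u}+o(1). \tag{A.6}
$$

The coefficients $\beta_m$ do not depend on $u$. The Bessel argument is at most $4$, so $|\beta_m|\le2^{|m|}/|m|!$.

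Call $(m,\mu,\nu)$ *resonant* if $|\nu x+m\mu y|<\Lambda^{-1/2}$. By (A.5), the other terms contribute $o(1)$. The numbers $x\ge\kappa^2$ and $y$ are fixed by $p(0)$, and the frequency table is finite. For large $\Lambda$, each $m$ therefore admits at most one resonant ratio $\nu/\mu$. By the choice of the table, resonance for this $m$ either requires $\mu=\nu$ or prescribes the value of $\nu$.

### Unwanted resonances are rare

Call the schedule *favorable* if $j=i$ and no neighbor of $i$ shakes in rounds $s,\dots,t-1$. We prove that, given only the schedule,

$$
\max_{\nu_0}\Pr(\nu=\nu_0)\le C\kappa^2, \tag{A.7}
$$

$$
\Pr(\mu=\nu)\le C\kappa^2\quad\text{unless the schedule is favorable}. \tag{A.8}
$$

If $d$ is the distance from a fixed point to a uniform point in a disk of radius $R$, the density bound gives, for every $e\in\mathbb Z$,

$$
\Pr\big(d/h\text{ is within }2\text{ of }e+K\mathbb Z\big)\le C(1/K+h/R). \tag{A.9}
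$$

During the $L$ rounds, each agent's grid width takes at most three values, determined by $p(0)$. We take union bounds over these values.

Consider the reference trajectory in which $\xi$ is replaced by zero and the probe is omitted. It is independent of $\xi$. The probe has length $o(\varepsilon/f_i)$ because $f_j\ge\kappa^2f_i$, and shakes are $2\varepsilon$-Lipschitz. Hence, at times $\sigma+1,\dots,t$, the true positions equal the reference positions with agent $i$ shifted by $\varepsilon\xi/f_i(\sigma)$, up to an error $o(\varepsilon/f_i)$. This error is negligible compared with every grid width.

By (A.9), any residue chosen independently of $\xi$ occurs in the tag of $i$ at time $t$ with probability at most $C/K$. This proves (A.7).

For (A.8), first let $j\ne i$. If $N_j=\{i\}$, then $|N_i|\ge2$, because the graph is connected and $n\ge3$. The two tags then have different sizes. Otherwise choose $l\in N_j\setminus\{i\}$. The label of $d_{jl}(s)$ lies in a set of at most $C$ residues determined by the reference trajectory. Equal tags would put one of them in the tag of $i$, which has probability at most $C/K$.

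Next let $j=i$, and suppose a neighbor $k$ shakes in rounds $s,\dots,t-1$. Its last such shake is drawn independently of the tag of $i$ at time $s$. Neither $i$ nor $k$ moves between that round and time $t$. Apply (A.9) to this shake, for which $h/R\le C/(K\kappa^2)\le C\kappa^2$. The label of $d_{ik}(t)$ occurs in the earlier tag with probability at most $C\kappa^2$. This proves (A.8).

The bounds on $|\beta_m|$ are summable. Thus the resonant terms contribute at most $C\kappa^2$, apart from those with $\mu=\nu$ in a favorable schedule.

### The surviving term

In a favorable schedule, $y=x$ and $b'=b$. For $\mu=\nu$, the only resonant index is $m=-1$. Writing $O_i^{-1}g_{ii}=xe^{\mathbf i\vartheta}$, we have

$$
\beta_{-1}=\mathbf iJ_1(x|a'|)\,e^{\mathbf i\vartheta}\,\frac{\overline{a'}}{|a'|},\qquad
\big\langle g_{ii},O_i(a\beta_{-1})\big\rangle=xJ_1(x|a'|)\operatorname{Re}\frac{\mathbf ia\overline{a'}}{|a'|}.
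$$

The frame has disappeared from the second expression. That expression is zero for $a=a'$. It equals $-2xJ_1(x)$ for $(a',a)=(1,2\mathbf i)$ and $xJ_1(2x)$ for $(a',a)=(2\mathbf i,1)$. For $0\le x\le1$, the alternating power series bounds its mean:

$$
\frac x4\big(J_1(2x)-2J_1(x)\big)\le\frac x4\Big(-\frac38x^3+\frac5{64}x^5\Big)\le-\frac{x^4}{16}. \tag{A.10}
$$

Let $\pi$ be the frequency law of agent $i$ given $p(s)$. Between times $s$ and $t$, only its own probe changes its view. By (A.4), the law of $\nu$ given $p(s),\mu,a',a$ is within $o(1)$ of $\pi$. The surviving term is therefore the left side of (A.10) multiplied by $\mathbb E\sum_\nu\pi(\nu)^2/\nu$, up to $o(1)$.

A view admits at most two grid widths and at most $n$ tags for each, so this multiplier is at least $1/(4n)$. Given a favorable schedule, the mean of $Y$ is thus at most $-x^4/(64n)+C\kappa^2+o(1)$. Given any other retained schedule, it is at most $C\kappa^2+o(1)$.

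Finally, the schedule is favorable if $i$ shakes in round $t-2$ and probes in round $t-1$ while all other agents stay. This has probability at least $3^{1-n}\kappa/2$. Inequality (A.3) follows. ∎

## Appendix B: Existence of Forks

### Localizable patterns

Let $q$ be regular and localizable. Nearby configurations have the same graph, so those with the same edge lengths are copies of $q$. The copies form finitely many orbits of dimension at most three.

Suppose $k$ is a cut vertex, with neighbors $a,b$ in different components of $G(q)-k$. Since $a,b$ are nonadjacent, neither lies at $q_k$. Rotating one component about $q_k$ preserves the edge lengths and gives $|q_a-q_b|$ infinitely many values, which is impossible. Thus $G(q)$ is 2-connected.

Suppose it is a cycle with $n\ge4$. Its points are distinct, since coincident points would create a triangle. They are not collinear, since the two neighbors of an extreme point would then be adjacent.

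Consider a linear dependence among the gradients of the squared edge lengths. Its coefficients vanish on two consecutive nonparallel edges, and then, vertex by vertex, on all edges. The gradients are therefore independent. The nearby configurations with the same edge lengths form a manifold of dimension $n>3$, which is again impossible.

Lemma 4 now follows from the next statement.

### Two-connected graphs

*Every 2-connected graph $G$ other than a cycle of length at least four has a fork.*

A triangle has a fork. Otherwise some vertex $k$ has three neighbors $a,b,c$. Suppose no two of them form a fork. Then $G-a-b$ has a component $Z_{ab}$ that contains neither $k$ nor $c$. By 2-connectivity it is attached to both $a$ and $b$. Define $Z_{ac}$ and $Z_{bc}$ likewise. These sets are disjoint: for example, $Z_{ab}\cup\{b,k\}$ is connected in $G-a-c$ and hence misses $Z_{ac}$.

Choose a neighbor $v\in Z_{ab}$ of $a$. In $G-v-k$, the vertices $a,b,c$ are joined through $Z_{ac}$ and $Z_{bc}$. Any other component would be attached to both $v$ and $k$. It would join them in $G-a-b$, contrary to $v\in Z_{ab}$. Hence $\{v,k\}$ is a fork, with common neighbor $a$. ∎
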